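# THE PROJECTED GRADIENT AS A SEARCH DIRECTION

Claude

*Autonomous unpublished manuscript*

We ask when the projected gradient of Calamai and Moré can replace the gradient in the gradient projection method, first in the sufficient decrease test and then also as the search direction. Call a method reliable if it drives the projected gradients to zero for every objective that is bounded below and has a uniformly continuous gradient. On any closed convex set that is not affine, the first replacement gives a reliable method if and only if the sufficient decrease constant is smaller than the backtracking factor. With such constants, the two replacements together give a reliable method on a polyhedron if and only if no dihedral angle is obtuse. These polyhedra are also the only closed convex sets on which the constant step theorem of Goldstein, Levitin and Polyak survives the change of direction. Every other polyhedron of dimension at least three has a nearest point problem on which the method with both replacements converges to a nonstationary point from almost every boundary point near the solution. A similar failure occurs on the cone of positive semidefinite matrices of order at least four.

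*Key words:* Projected gradients, Armijo procedure, jamming, dihedral angles, semidefinite constraints, convergence theory.

## 1. Introduction

We are concerned with the problem

$$\min\{f(x): x\in\Omega\}, \tag{1.1}$$

where $\Omega\subset R^n$ is nonempty, closed and convex, and $f$ is continuously differentiable on $\Omega$. Fix an inner product, let $P$ be the projection into $\Omega$, and let $T(x)$ and $N(x)$ be the tangent and normal cones at $x$. Following Calamai and Moré (1987), the *projected gradient* is

$$\nabla_\Omega f(x)=P_{T(x)}(-\nabla f(x)).$$

It vanishes exactly at the stationary points of (1.1).

The gradient projection method sets $x_{k+1}=x_k(\alpha_k)$, where

$$x_k(\alpha)=P(x_k-\alpha\nabla f(x_k)). \tag{1.2}$$

Given $\gamma>0$ and $\beta,\mu\in(0,1)$, the Armijo procedure of Bertsekas (1976) takes for $\alpha_k$ the first of the numbers $\gamma,\beta\gamma,\beta^2\gamma,\ldots$ such that

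$$f(x_k(\alpha))\le f(x_k)+\mu(\nabla f(x_k),x_k(\alpha)-x_k). \tag{1.3}$$

We call a method *reliable* on $\Omega$ if $\nabla_\Omega f(x_k)\to0$ for every $x_0\in\Omega$ and every $f$ that is bounded below and has a uniformly continuous gradient on $\Omega$. Calamai and Moré (1987, Theorem 3.2) proved that the method (1.2, 1.3) is always reliable. They deduced that limit points are stationary, and that on a polyhedron the active constraints of a nondegenerate limit are found in finitely many iterations.

In this theory the projected gradient measures progress but plays no part in the algorithm. Since it is the direction of steepest feasible descent, it is natural to ask whether the algorithm can use it. There are two places where it could enter. The test (1.3) could be replaced by

$$f(x_k(\alpha))\le f(x_k)-\mu\alpha\|\nabla_\Omega f(x_k)\|^2, \tag{1.4}$$

which is the ordinary Armijo test for the function $\alpha\mapsto f(x_k(\alpha))$. The path (1.2) could be replaced by

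$$x_k(\alpha)=P(x_k+\alpha\nabla_\Omega f(x_k)). \tag{1.5}$$

The Armijo procedure with the test (1.4) will be called *Method G* on the gradient path (1.2), and *Method T* on the tangent path (1.5).

For bound constraints and the $l_2$ norm the paths agree, and both methods reduce to that of Dembo and Tulowitzki (1983). Calamai and Moré (1987, Section 6), whose description we follow, note this agreement and question the theoretical basis of (1.4). The difficulty is that a nearby inactive constraint can force an arbitrarily short step, even for a linear $f$. Bertsekas (1982) and Ferry, Gill, Wong and Zhang (2021) analyze related tests for bound constraints, and give nearly active constraints special treatment.

Method T was studied by Schneider and Uschmajew (2015) on the nonconvex set of matrices of bounded rank. Levin, Kileel and Boumal (2023) showed that it can converge there to a nonstationary point while the projected gradients tend to zero, and Olikier, Gallivan and Absil (2023) developed safeguards. That kind of failure is impossible on a convex set, where $\|\nabla_\Omega f\|$ is lower semicontinuous. The remaining question on a convex set is whether the projected gradients tend to zero at all. We know of no earlier answer for general polyhedra.

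We prove in Section 2 that Method G is reliable on every closed convex set if $\mu<\beta$, with no safeguard. For a Lipschitz gradient we obtain an iteration bound whose constants do not depend on $\Omega$ or $n$. Section 3 shows that $\mu<\beta$ is necessary for either method unless $\Omega$ is affine.

The behavior of Method T depends on the geometry of $\Omega$. In Section 4 we show that the two paths always agree exactly when $\Omega$ is a polyhedron without obtuse dihedral angles, and we extend the convergence result to a class of curved sets. Section 5 contains the main result: for $\mu<\beta$, Method T is reliable on a polyhedron if and only if no dihedral angle is obtuse. The failure is a form of jamming, in the sense of Wolfe (1972). Its closest relative is the zigzagging across a kink that Asl and Overton (2020) analyze for a class of nonsmooth convex functions. Section 6 establishes the same failure on the positive semidefinite cone.

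## 2. Convergence analysis

Neither method changes if $R^n$ is replaced by the affine hull of $\Omega$. *We therefore assume throughout that $\Omega$ has an interior point*, so that $n$ is the dimension of $\Omega$. We write

$$d_k=-\nabla f(x_k),\qquad p_k=\|\nabla_\Omega f(x_k)\|.$$

For $x\in\Omega$, every $d\in R^n$ has a unique Moreau decomposition

$$d=v+u,\qquad v\in T(x),\quad u\in N(x),\quad (u,v)=0. \tag{2.1}$$

Here $v=P_{T(x)}(d)$ and $\|v\|=\operatorname{dist}(d,N(x))$. A point $z\in\Omega$ equals $P(y)$ if and only if $y-z\in N(z)$, and hence

$$P(y+w)=P(y),\qquad w\in N(P(y)). \tag{2.2}$$

The following estimates are standard, and underlie the analysis of Calamai and Moré.

**Lemma 2.1.** *Let $x\in\Omega$, $d\in R^n$, and $z(t)=P(x+td)$ for $t>0$.*

(a) $\|z(t)-x\|^2\le t(d,z(t)-x)$ *and* $\|z(t)-x\|\le t\|P_{T(x)}(d)\|$.

(b) *The function $(d,z(t)-x)$ is nondecreasing in $t$.*

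(c) $\operatorname{dist}(d,N(z(t)))\le\|z(t)-x\|/t$.

**Proof.** The vector $d-(z(t)-x)/t$ lies in $N(z(t))$. This gives (c), and its inner product with $x-z(t)$ gives the first inequality in (a). The second follows because $(d,z(t)-x)\le(v,z(t)-x)$ with $v$ as in (2.1). Part (b) follows from the monotonicity of $P$. □

The right derivative of $z$ at zero is $P_{T(x)}(d)$; see McCormick and Tapia (1972). Thus $f$ has initial slope $-p_k^2$ along both paths, and the Armijo procedure is finite. If $p_k=0$ then $\alpha_k=\gamma$ and $x_{k+1}=x_k$. Both paths satisfy

$$\|x_k(t)-x_k\|\le tp_k. \tag{2.3}$$

Our analysis rests on the observation that a step which is too short to reduce $f$ appreciably must reduce the projected gradient. Let

$$\omega_k=\sup\{\|\nabla f(y)-\nabla f(x_k)\|: y\in\Omega,\ \|y-x_k\|\le\alpha_kp_k/\beta\}.$$

To cover both methods, let $\varepsilon_k$ be any number such that, for each $t\in(0,\alpha_k/\beta]$,

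$$x_k(t)=P(x_k+t(d_k+e))\quad\text{for some } e \text{ with } \|e\|\le\varepsilon_k. \tag{2.4}$$

For Method G we take $\varepsilon_k=0$. Finally, set

$$\theta=(\mu/\beta)^{1/2},\qquad \nu=1+\frac1{2\theta\beta}.$$

**Lemma 2.2.** *Every iteration of either method satisfies*

$$p_{k+1}\le p_k+\omega_k+\varepsilon_k. \tag{2.5}$$

*If $\alpha_k<\gamma$ then*

$$p_{k+1}\le\theta p_k+\nu\omega_k+2\varepsilon_k+(\varepsilon_k\|d_k\|/\beta)^{1/2}. \tag{2.6}$$

**Proof.** Since $p_{k+1}=\operatorname{dist}(d_{k+1},N(x_{k+1}))$, Lemma 2.1(c) applied to $d_k+e$ yields

$$p_{k+1}\le\frac{\|x_{k+1}-x_k\|}{\alpha_k}+\omega_k+\varepsilon_k. \tag{2.7}$$

Together with (2.3), this proves (2.5).

If $\alpha_k<\gamma$ then the step $t=\alpha_k/\beta$ was rejected. By the mean value theorem and (2.3),

$$(d_k,x_k(t)-x_k)\le f(x_k)-f(x_k(t))+t\omega_kp_k\le t(\mu p_k^2+\omega_kp_k).$$

Let $z(\alpha)=P(x_k+\alpha d_k)$. Condition (2.4) gives $\|z(\alpha)-x_k(\alpha)\|\le\alpha\varepsilon_k$ for $\alpha\le t$. Parts (a) and (b) of Lemma 2.1 now show that

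$$\frac{\|z(\alpha_k)-x_k\|^2}{\alpha_k^2}\le\frac{(d_k,z(t)-x_k)}{\alpha_k}\le\frac{\mu p_k^2+\omega_kp_k+\varepsilon_k\|d_k\|}{\beta}.$$

The square root of the right side is at most

$$\theta p_k+\frac{\omega_k}{2\theta\beta}+(\varepsilon_k\|d_k\|/\beta)^{1/2}.$$

Since $\|x_{k+1}-z(\alpha_k)\|\le\alpha_k\varepsilon_k$, inequality (2.6) follows from (2.7). □

**Theorem 2.3.** *If $\mu<\beta$ then Method G is reliable on every closed convex set.*

**Proof.** The sequence $\{f(x_k)\}$ converges, so (1.4) gives $\alpha_kp_k^2\to0$. Since $\alpha_k\le\gamma$, we also have $\alpha_kp_k\to0$, and uniform continuity gives $\omega_k\to0$.

If $\alpha_k=\gamma$ then $p_k=(\alpha_kp_k^2/\gamma)^{1/2}$. Using (2.5) on these iterations and (2.6) on the others, we obtain

$$p_{k+1}\le\theta p_k+\eta_k$$

for all $k$, with $\eta_k\to0$. Since $\theta<1$, it follows that $p_k\to0$. □

By Lemma 3.3 and Theorem 4.1 of Calamai and Moré (1987), Method G inherits the stationarity and identification properties mentioned in the introduction. In particular, the test of Dembo and Tulowitzki is sound when $\mu<\beta$.

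One might still expect many short steps when there are many constraints. The next result shows that these steps do not affect the order of the iteration bound.

**Theorem 2.4.** *Assume that $\mu<\beta$ and that $\nabla f$ is Lipschitz continuous on $\Omega$ with constant $\kappa>0$. There are positive constants $c$ and $c'$, depending only on $\mu,\beta,\gamma,\kappa$, such that Method G satisfies*

$$E_{k+1}\le E_k-c'p_k^2,\qquad E_k\equiv f(x_k)+cp_k^2. \tag{2.8}$$

*Hence, if $f^*=\inf_\Omega f$ is finite, then*

$$\sum_{k\ge0}p_k^2\le\frac{f(x_0)-f^*+cp_0^2}{c'}.$$

**Proof.** We have $\omega_k\le\kappa\alpha_kp_k/\beta$. Set

$$\sigma=\frac{1+\theta}2,\qquad \tau=\min\Big\{\gamma,\frac{\beta(1-\theta)}{2\nu\kappa}\Big\},\qquad c=\frac{\mu\tau}{(1+\kappa\gamma/\beta)^2}.$$

If $\alpha_k<\tau$ then (2.6) gives $p_{k+1}\le\sigma p_k$. If $\alpha_k\ge\tau$ then (2.5) and (1.4) give

$$cp_{k+1}^2\le\mu\tau p_k^2\le f(x_k)-f(x_{k+1}).$$

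In both cases $E_{k+1}\le f(x_k)+c\sigma^2p_k^2$, which is (2.8) with $c'=c(1-\sigma^2)$. Summation gives the last claim. □

Thus $p_k\le\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations. If $f$ is also strongly convex with modulus $m$, then $f(x_k)-f^*\le p_k^2/(2m)$, and (2.8) shows that $E_k-f^*$ converges linearly to zero. These bounds count iterations, not trial steps.

## 3. The sufficient decrease constant

The test (1.3) requires no relation between $\mu$ and $\beta$. For (1.4), the relation $\mu<\beta$ is needed as soon as $\Omega$ has a boundary.

**Theorem 3.1.** *Assume that $\Omega\ne R^n$ and $\mu\ge\beta$. There are $a\in R^n$ and $x_0\in\Omega$ such that, for $f(x)=\frac12\|x-a\|^2$, Methods G and T generate the same convergent sequence, and $p_k\ge1$ for all $k$. If $\mu>\beta$ and $n\ge2$, then $a$ and $x_0$ can be chosen so that the limit is not stationary.*

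**Proof.** Take a closed ball in $\Omega$ that touches the boundary at a point $\hat x$. Then $N(\hat x)$ is the ray generated by a unit vector $u$. Choose a unit vector $w$ with $\|w-u\|\le\mu-\beta$, taking $w\ne u$ if $\mu>\beta$ and $n\ge2$. Set $a=\hat x+w$.

Choose numbers $\alpha_k$ of the form $\beta^j\gamma$, $j\ge0$, with

$$\alpha_0\le\min\{\tfrac12,2(1-\mu)\},\qquad \alpha_{k+1}\le\alpha_k^2/4,$$

and define

$$q_k=\prod_{j\ge k}(1-\alpha_j),\qquad x_k=a-w/q_k.$$

Since $(w,u)>0$, all the $x_k$ are interior to the ball if $\alpha_0$ is small enough. The two paths from $x_k$ then agree. Moreover, $p_k=1/q_k\ge1$, $x_{k+1}=x_k(\alpha_k)$, and $x_k\to\hat x$. The limit is not stationary if $w\neq u$, because $-\nabla f(\hat x)=w$.

It remains to show that the Armijo procedure selects $\alpha_k$. This step passes (1.4), since it decreases $f$ by $\alpha_k(1-\alpha_k/2)p_k^2$. To treat the larger steps, note that $q_{k+1}\ge1-\alpha_k^2/2$, and so

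$$q_k^2\ge(1-\alpha_k)^2(1-\alpha_k^2)>1-2\alpha_k.$$

Consequently $p_k^2-1<2\alpha_kp_k^2$ and $p_k-1<2\alpha_kp_k$. Let $t\ge\alpha_k/\beta$ and $z=x_k(t)$. Then

$$\|z-\hat x\|\le|tp_k-(p_k-1)|\le tp_k.$$

Convexity of $f$ and the inequality $(u,z-\hat x)\le0$ give

$$f(z)\ge\tfrac12-(w,z-\hat x)\ge\tfrac12-(\mu-\beta)tp_k.$$

Therefore

$$f(x_k)-f(z)<\alpha_kp_k^2+(\mu-\beta)tp_k\le\mu tp_k^2,$$

and $t$ is rejected. □

## 4. The tangent path

We now determine when the paths (1.2) and (1.5) agree. A polyhedron will be written without redundant constraints as

$$\Omega=\{x:(c_i,x)\le b_i,\ i=1,\ldots,m\},\qquad\|c_i\|=1.$$

Let $H_i$ be the hyperplane $(c_i,x)=b_i$, and let $F_i=\Omega\cap H_i$ be the corresponding facet. Two facets are *adjacent* if their intersection has dimension $n-2$. Their dihedral angle is then obtuse if $(c_i,c_j)>0$.

**Definition.** *A polyhedron is nonobtuse if $(c_i,c_j)\le0$ whenever $F_i$ and $F_j$ are adjacent.*

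In the $l_2$ norm, examples include boxes, the standard simplex, and the cone $x_1\le\cdots\le x_n$. Coxeter (1934) showed that bounded nonobtuse polyhedra are orthogonal products of simplices. Part (a) of the next lemma is classical. Part (b) is the principle behind the projection algorithms of Michelot (1986) and Németh and Németh (2010).

**Lemma 4.1.** *Let $\Omega$ be a nonobtuse polyhedron.*

(a) $(c_i,c_j)\le0$ *for all* $i\ne j$.

(b) *If $(c_i,y)\ge b_i$ then $P(y)\in F_i$.*

(c) *If $x\in\Omega$, $u\in N(x)$, $v\in T(x)$ and $(u,v)=0$, then $u\in N(P(x+v))$.*

**Proof.** Let $z$ be in the relative interior of $F_j$, and choose $t>0$ with $z+tc_i\in H_i$. This point satisfies the constraints of all facets adjacent to $F_i$, and these constraints define $F_i$ within $H_i$. Thus $z+tc_i\in\Omega$, which gives (a).

If $P(y)\notin F_i$, then $y-P(y)$ is a nonnegative combination of the $c_j$ with $j\ne i$. By (a), $(c_i,y)\le(c_i,P(y))<b_i$. This proves (b).

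For (c), write $u$ as a combination, with positive coefficients, of normals $c_i$ that are active at $x$. Each satisfies $(c_i,v)\le0$, and $(u,v)=0$ forces equality. By (b), each is active at $P(x+v)$. □

Goldstein (1964) and Levitin and Polyak (1966) proved that if $\nabla f$ has Lipschitz constant $\kappa$, then the path (1.2) with a constant step in $(0,2/\kappa)$ produces only stationary limit points. The analogous statement for the tangent path characterizes nonobtuse polyhedra.

**Theorem 4.2.** *For a closed convex set $\Omega$ the following are equivalent.*

(a) *$\Omega$ is a nonobtuse polyhedron.*

(b) *$P(x+P_{T(x)}(d))=P(x+d)$ for all $x\in\Omega$ and $d\in R^n$.*

(c) *Whenever $\nabla f$ has Lipschitz constant $\kappa$, $0<\alpha<2/\kappa$ and $x_0\in\Omega$, every limit point of the iteration $x_{k+1}=P(x_k+\alpha\nabla_\Omega f(x_k))$ is stationary.*

**Proof.** Lemma 4.1(c), with (2.1) and (2.2), shows that (a) implies (b). The result just quoted shows that (b) implies (c).

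Assume (c), and call a boundary point *smooth* if it has a single unit normal. Suppose that smooth points $x$ and $y$ have distinct unit normals $u$ and $w$ with $(u,w)>0$. Let $s=y-x$. Since $u\notin N(y)$ and $w\notin N(x)$, we have $(u,s)<0<(w,s)$. Hence there are $\lambda,\lambda'>0$ such that

$$v=s+\lambda w\ \perp\ u,\qquad v'=-s+\lambda'u\ \perp\ w.$$

For $\eta>0$ set

$$d=v+(\lambda'+\eta)u,\qquad d'=v'+\lambda w,\qquad q=d-d'=2s+\eta u.$$

If $\eta$ is small then $(q,s)>0$ and

$$\|q\|^2-2(q,s)=\eta\,(2(u,s)+\eta)<0.$$

The gradient of the convex quadratic

$$f(z)=-(d,z-x)+\frac{(q,z-x)^2}{2(q,s)}$$

therefore has Lipschitz constant $\kappa=\|q\|^2/(q,s)<2$. We have $-\nabla f(x)=d$ and $-\nabla f(y)=d'$, so the projected gradients at $x$ and $y$ are $v$ and $v'$. Since

$$P(x+v)=P(y+\lambda w)=y,\qquad P(y+v')=P(x+\lambda'u)=x,$$

the iteration with $\alpha=1$ alternates between two nonstationary points. This contradicts (c).

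Distinct unit normals at smooth points thus have nonpositive inner products, and so they are finite in number. A closed convex set with interior is the intersection of its supporting half-spaces at smooth points (Rockafellar (1970), Theorem 18.8). Hence (a) holds. □

On a nonobtuse polyhedron Methods G and T coincide, so Theorems 2.3 and 2.4 apply to Method T. With a line search, an approximate form of Lemma 4.1(c) is enough for convergence.

**Definition.** *The set $\Omega$ retains normals if, for each bounded $B\subset\Omega$ and $\varepsilon>0$, there is a $\delta>0$ such that*

$$\operatorname{dist}(u,N(P(x+v)))\le\varepsilon\|u\|$$

*whenever $x\in B$, $u\in N(x)$, $v\in T(x)$, $(u,v)=0$ and $\|v\|\le\delta$.*

**Theorem 4.3.** *Assume that $\mu<\beta$ and that $\Omega$ retains normals. If the sequence generated by Method T is bounded then $p_k\to0$.*

**Proof.** The values $f(x_k)$ and the vectors $d_k$ are bounded, and $\nabla f$ is uniformly continuous on bounded subsets of $\Omega$. As before, $\alpha_kp_k^2$, $\alpha_kp_k$ and $\omega_k$ tend to zero.

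Write $d_k=v_k+u_k$ as in (2.1). For $0<t\le\alpha_k/\beta$, let $w$ be the point of $N(x_k(t))$ nearest to $u_k$. By (2.2),

$$x_k(t)=P(x_k+t(d_k+w-u_k)).$$

Since $\Omega$ retains normals and $\|tv_k\|\le\alpha_kp_k/\beta$, condition (2.4) holds with $\varepsilon_k\to0$. Lemma 2.2 again gives $p_{k+1}\le\theta p_k+\eta_k$ with $\eta_k\to0$. □

**Lemma 4.4.** *The following sets retain normals.*

(a) *Nonobtuse polyhedra.*

(b) *Sets $\{x:g_i(x)\le0,\ i=1,\ldots,m\}$ with convex, continuously differentiable $g_i$, provided that at each feasible point the active gradients are linearly independent and have pairwise negative inner products.*

(c) *Orthogonal products of sets that retain normals.*

**Proof.** Part (a) is Lemma 4.1(c). Part (c) holds because $(u,v)$ is a sum of nonpositive terms, one for each factor, so that $(u,v)=0$ holds factor by factor.

If (b) fails, there are $x_k\to x^*$, $v_k\to0$ and unit vectors $u_k$ as in the definition, such that $\operatorname{dist}(u_k,N(z_k))$ is bounded away from zero. Here $y_k=x_k+v_k$ and $z_k=P(y_k)$. By linear independence, $u_k=\sum_i\lambda_{ki}\nabla g_i(x_k)$, where the sum is over the active constraints and the coefficients are nonnegative and bounded.

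If $\lambda_{ki}>0$ then $(\nabla g_i(x_k),v_k)=0$, so $g_i(y_k)\ge0$ by convexity. Suppose that $g_i(z_k)<0$. For large $k$, the vector $y_k-z_k$ is then a nonnegative combination of gradients $\nabla g_j(z_k)$ with $j\ne i$ and $g_j(x^*)=0$. This gives the contradiction

$$0<g_i(y_k)-g_i(z_k)\le(\nabla g_i(y_k),y_k-z_k)\le0.$$

Hence $\sum_i\lambda_{ki}\nabla g_i(z_k)$ lies in $N(z_k)$ for large $k$. Its distance to $u_k$ tends to zero, contrary to our assumption. □

Theorem 4.3 therefore covers ellipsoids, and products of balls, boxes and standard simplices.

## 5. Linear constraints—obtuse angles

We first show that if the projected gradients stay away from zero near a solution, then Method T makes almost no progress tangent to the active constraints. Let $x^*$ be a global minimizer of (1.1), and let $Q$ be the orthogonal projection into the subspace $N(x^*)^\perp$. The following lemma holds for any closed convex $\Omega$.

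**Lemma 5.1.** *Given $\pi>0$ and $\varepsilon>0$, there is a $\delta>0$ with the following property. If $\rho\equiv\|x_0-x^*\|<\delta$ and the iterates of Method T satisfy $p_j\ge\pi$ for $j<k$, then*

$$\sum_{j<k}\alpha_j\le\varepsilon,\qquad \rho+\sum_{j<k}\|x_{j+1}-x_j\|\le\varepsilon,\qquad \|Q(x_k-x_0)\|\le\varepsilon\rho. \tag{5.1}$$

**Proof.** Let $M=\|\nabla f(x^*)\|+1$. For small $\rho$, the test (1.4) gives

$$\mu\sum_{j<k}\alpha_jp_j^2\le f(x_0)-f(x^*)\le M\rho.$$

With (2.3), this yields

$$\sum_{j<k}\alpha_j\le\frac{M\rho}{\mu\pi^2},\qquad\sum_{j<k}\|x_{j+1}-x_j\|\le\frac{M\rho}{\mu\pi}. \tag{5.2}$$

The first two claims follow, and $x_0,\ldots,x_k$ lie within $O(\rho)$ of $x^*$. By (1.5) and (2.1),

$$x_{j+1}-x_j=\alpha_j(d_j-u_j-w_j),\qquad u_j\in N(x_j),\quad w_j\in N(x_{j+1}), \tag{5.3}$$

where $\|u_j\|\le\|d_j\|$ and $\|w_j\|\le p_j\le\|d_j\|$. Now $Q\nabla f(x^*)=0$, the gradient is continuous, and $N(\cdot)$ has a closed graph. Thus $Qd_j$, $Qu_j$ and $Qw_j$ tend to zero with $\rho$, uniformly in $j$ and $k$. The last claim follows from (5.3) and the first bound in (5.2). □

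**Definition.** *Method T stalls with tolerance $\varepsilon$ if $\inf_kp_k>0$ and (5.1) holds for all $k$.*

In this case $\{x_k\}$ converges to a point $\hat x$ within $\varepsilon$ of $x^*$. Moreover, $\hat x\ne x^*$ whenever

$$\|Q(x_0-x^*)\|>\varepsilon\|x_0-x^*\|. \tag{5.4}$$

We now show that stalling is the typical behavior near an obtuse angle. "Almost every" refers to $(n-1)$-dimensional measure.

**Theorem 5.2.** *Let $\Omega$ be a polyhedron, and let $x^*$ be a global minimizer at which exactly the constraints 1 and 2 are active. Assume that $\nabla f$ is Lipschitz continuous near $x^*$, and that*

$$(c_1,c_2)>0,\qquad-\nabla f(x^*)=\lambda_1c_1+\lambda_2c_2,\qquad\lambda_1,\lambda_2>0.$$

*For any $\mu,\beta,\gamma$ and any $\varepsilon>0$, Method T stalls with tolerance $\varepsilon$ from almost every boundary point in some neighborhood of $x^*$.*

**Proof.** Let $F=F_1\cap F_2$, and let $Q_i$ be the orthogonal projection into $c_i^\perp$. For $i=1,2$ the hypotheses give $(-\nabla f(x^*),c_i)>0$ and $Q_i\nabla f(x^*)\ne0$. Hence there are a $\pi>0$ and a closed ball $U$ about $x^*$ such that

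$$\nabla_\Omega f(x)=-Q_i\nabla f(x),\qquad\|\nabla_\Omega f(x)\|\ge\pi,\qquad x\in(F_i\setminus F)\cap U. \tag{5.5}$$

Take $U$ so small that it meets no other facet and $\nabla f$ has a Lipschitz constant $\kappa$ on $\Omega\cap U$. We may assume that $\varepsilon$ is less than $1/\kappa$ and less than the radius of $U$.

Consider a step from $x\in(F_i\setminus F)\cap U$ to a point $z\in U$, and let $j$ be the other index. Then $z=P(y)$, where $y=x-\alpha Q_i\nabla f(x)$ lies in $H_i$. Write $y-z=t_ic_i+t_jc_j$, with nonnegative coefficients that vanish for constraints inactive at $z$. If $z\in H_i$ then

$$0=(c_i,y-z)=t_i+t_j(c_i,c_j),$$

and since $(c_i,c_j)>0$, we get $z=y$. Otherwise $t_i=0$ and $t_j>0$, so $z$ is the orthogonal projection of $y$ into $H_j$. In either case $z$ is a boundary point, and it is the image of $x$ under one of the maps

$$\Phi_{i,l,\alpha}(x)=P_{H_l}(x-\alpha Q_i\nabla f(x)),\qquad l\in\{1,2\}.$$

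The restriction of $P_{H_l}$ to $H_i$ is an affine isomorphism because $(c_i,c_l)\ne0$. Thus for $\alpha<1/\kappa$ the map $\Phi_{i,l,\alpha}:F_i\cap U\to H_l$ is injective with a Lipschitz inverse, and inverse images of null sets are null. The set $F$ is null, and there are only countably many trial steps. Therefore the boundary points that lie in $F$, or are taken into $F$ by a finite composition of these maps with trial steps below $1/\kappa$, form a null set $Z$.

Let $x_0\notin Z$ be a boundary point within the distance $\delta$ of Lemma 5.1, taking $\delta\le\varepsilon$. Suppose that $x_0,\ldots,x_k$ are boundary points in $U\setminus F$. Then (5.5) and Lemma 5.1 give $x_{k+1}\in U$ and $\alpha_j<1/\kappa$ for $j\le k$. Hence $x_{k+1}$ is a boundary point, and it is not in $F$ because $x_0\notin Z$. By induction $p_k\ge\pi$ for all $k$, and the method stalls. □

If $n\ge3$ and $x^*$ is an isolated stationary point, then (5.4) has a simple consequence. Among the boundary points within distance $\rho$ of $x^*$, the proportion that lead to a nonstationary limit tends to one as $\rho\to0$. Such starting points arise whenever an infeasible guess projects into one of the two facets.

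We can now complete the classification of polyhedra.

**Theorem 5.3.** *Let $\Omega\ne R^n$ be a polyhedron.*

(a) *Method T is reliable on $\Omega$ if and only if $\mu<\beta$ and $\Omega$ is nonobtuse.*

(b) *If $n\ge3$ and $\Omega$ has an obtuse dihedral angle, then there is an $a\in R^n$ with the following property. For $f(x)=\frac12\|x-a\|^2$ and any $\mu,\beta,\gamma$, Method T converges to a nonstationary point from almost every boundary point in some neighborhood of the solution.*

**Proof.** Sufficiency in (a) follows from Theorems 2.3 and 4.2. Theorem 3.1 shows that $\mu<\beta$ is necessary.

Suppose that $F_1$ and $F_2$ are adjacent and $(c_1,c_2)>0$. Choose $x^*$ in the relative interior of $F_1\cap F_2$, and let $a=x^*+c_1+c_2$. Then $x^*$ is the only stationary point of $f(x)=\frac12\|x-a\|^2$ on $\Omega$, and Theorem 5.2 applies. This completes the proof of (a).

For (b), apply Theorem 5.2 with $\varepsilon<1$ so small that no other constraint is active within distance $\varepsilon$ of $x^*$. The normals in (5.3) are then combinations of $c_1$ and $c_2$, so

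$$Q(x_{k+1}-x^*)=(1-\alpha_k)\,Q(x_k-x^*).$$

Since $\sum\alpha_k\le\varepsilon$, the limit satisfies $\|Q(\hat x-x^*)\|\ge(1-\varepsilon)\|Q(x_0-x^*)\|$. When $n\ge3$, the right side is positive for almost every $x_0$. □

In the $l_2$ norm, for example, Method T with $\mu<\beta$ is reliable on the standard simplex. It can converge to a nonstationary point on

$$\Big\{x\in R^m:0\le x_i\le1,\ \sum_ix_i=b\Big\},\qquad m\ge4,\quad1<b<m-1.$$

Indeed, let $e$ be the vector of ones. The facets $x_1=0$ and $x_2=1$ are adjacent, and their outward normals $-e_1+e/m$ and $e_2-e/m$ in the affine hull have inner product $1/m$. The same failure occurs on the $l_1$ ball for $n\ge3$, where adjacent unit normals have inner product $(n-2)/n$.

## 6. Semidefinite constraints

The cone of positive semidefinite matrices is self-dual, like the nonnegative orthant, and one might expect Method T to be reliable on it. We show that it is not.

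Let $\Omega$ be this cone in the space of symmetric matrices of order $m$, with the trace inner product. The projection $P$ replaces negative eigenvalues by zero. The matrices of rank $r$ in $\Omega$ form a connected analytic manifold $M_r$, and null sets are understood relative to this manifold.

**Theorem 6.1.** *Let $f(X)=\frac12\|X-A\|^2$, where $A$ has distinct nonzero eigenvalues, exactly $s$ of which are positive. Let $1\le s<r\le m/2$. For any $\mu,\beta,\gamma$ and any $\varepsilon\in(0,1)$, Method T stalls with tolerance $\varepsilon$ from almost every $X_0\in M_r$ in some neighborhood of the solution $X^*=P(A)$. In particular, every neighborhood of $X^*$ contains a subset of $M_r$ of positive measure from which the method converges to a nonstationary point.*

**Proof.** We first compute the projected gradient. For $X\in M_r$ let $\Pi$ be the orthogonal projector onto $\ker X$. Then $N(X)$ consists of the negative semidefinite $Z$ with $Z=\Pi Z\Pi$. If $X$ is near $X^*$, the unit vectors of $\ker X$ are near $\ker X^*$, so $A$ is negative definite on $\ker X$. The decomposition (2.1) of $A-X$ then has normal part $\Pi A\Pi$, and

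$$\nabla_\Omega f(X)=A-X-\Pi A\Pi. \tag{6.1}$$

Since $r>s$, there is a unit vector $w$ in both the range of $X$ and $\ker X^*$. If $\pi$ is the least modulus of a negative eigenvalue of $A$, then

$$\|\nabla_\Omega f(X)\|\ge-w^T\nabla_\Omega f(X)w=w^TXw-w^TAw\ge\pi. \tag{6.2}$$

Next we show that the rank almost never changes. Let $M_r^0$ be the open set of $X\in M_r$ for which $(I-\Pi)A\Pi$ has rank $r$. If $a_1,\ldots,a_m$ are orthonormal eigenvectors of $A$, then $M_r^0$ contains every $X\in M_r$ whose range is spanned by the vectors $a_{2i-1}+a_{2i}$, $1\le i\le r$. Indeed, $(I-\Pi)A\Pi$ takes $a_{2i-1}-a_{2i}$ to a nonzero multiple of $a_{2i-1}+a_{2i}$. Thus $M_r\setminus M_r^0$ is the zero set of a nonzero analytic function, and is null.

For $0<\alpha<1$ and any $X\in M_r^0$, define

$$\Phi_\alpha(X)=P(Y),\qquad Y=(1-\alpha)X+\alpha(A-\Pi A\Pi).$$

Relative to the range and kernel of $X$,

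$$Y=\begin{pmatrix}C&B\\B^T&0\end{pmatrix},$$

where $B$ has full row rank $r$. Hence $Y$ has rank at least $2r$. Its quadratic form vanishes on a subspace of codimension $r$, so it has at most $r$ eigenvalues of either sign. It therefore has exactly $r$ positive eigenvalues, and $\Phi_\alpha$ maps $M_r^0$ into $M_r$.

We claim that inverse images of null sets under $\Phi_\alpha$ are null. Let $\Theta(Y)$ be obtained by keeping the $r$ largest eigenvalues of $Y$ and replacing the others by zero. This map is analytic wherever the $r$th and $(r+1)$st eigenvalues differ. Since $\Phi_\alpha(X)=\Theta(Y)$, the map $\Phi_\alpha$ is analytic. Each component of $M_r^0$ is invariant under positive scaling, and

$$t^{-1}\Phi_\alpha(tX)=\Theta\big((1-\alpha)X+t^{-1}\alpha(A-\Pi A\Pi)\big).$$

As $t\to\infty$, this function of $X$ converges locally, together with its derivative, to $(1-\alpha)X$. Thus the derivative of $\Phi_\alpha$ is nonsingular somewhere in each component. By analyticity it is singular only on a null set. Elsewhere $\Phi_\alpha$ is a local diffeomorphism, and the claim follows.

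There are countably many trial steps. Hence, for almost every $X_0\in M_r$, all finite compositions of the $\Phi_\alpha$ with trial steps $\alpha<1$ are defined at $X_0$ and have values in $M_r^0$. Let such an $X_0$ be sufficiently near $X^*$. We may decrease $\varepsilon$ so that (6.1) and (6.2) hold within distance $\varepsilon$ of $X^*$. Induction with Lemma 5.1 then gives $\alpha_k<1$, $X_{k+1}=\Phi_{\alpha_k}(X_k)$ and $p_k\ge\pi$ for all $k$. Thus the method stalls.

Finally, $X^*\ne0$ and $QX^*=X^*$. Let $W$ be positive semidefinite of rank $r-s$ with range in $\ker X^*$. For small $t>0$, the matrix $(1+t)X^*+t^2W$ lies in $M_r$ and satisfies the open condition (5.4). Since $X^*$ is the only stationary point, the last assertion follows. □

The theorem applies for every $m\ge4$, with $s=1$ and $r=2$. By contrast, one step of length one along the gradient path (1.2) solves this problem from any starting point.

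## 7. Concluding remarks

The projected gradient can be used in the sufficient decrease test on any closed convex set, provided $\mu<\beta$. Using it as the search direction discards the normal component of the gradient, which is what keeps a constraint active when the path meets another one at an obtuse angle. The two methods coincide for bound constraints, but Method G is the one that extends to general linear constraints.

The proofs of Theorems 5.2 and 6.1 use only the test (1.4) and the fact that the steps come from a fixed countable set. They therefore apply to any search with these two properties.

Our classification for Method T is complete for polyhedra but not for curved sets. For those, Theorem 4.3 gives a sufficient condition and Theorem 6.1 an example of failure. We leave open the characterization of all closed convex sets on which Method T is reliable.
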